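# On the Memory and Preview Needed by Quadratic Lyapunov Functions for Equal-Neighbor Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equal-neighbor consensus algorithm on $n$ nodes, for large $n$, over undirected graphs that are connected at every step and otherwise arbitrary. We give an example showing that no quadratic Lyapunov function, positive away from consensus, exists even if it may depend on $c\,2^{n/3}$ past and future graphs, where $c>0$ is a constant. A function that depends on the entire past alone, or on the entire future alone, must have exponentially large distortion relative to the squared span norm. In contrast, $n^{O(n)}$ graphs on each side allow distortion $O(n\log^3 n)$, which is optimal up to the logarithmic factor.

## I. Introduction

In the equal-neighbor algorithm, each of $n$ agents repeatedly averages its own value with those of its current neighbors. If the communication graph is undirected and connected at every step, the values approach a consensus, and their span (the largest value minus the smallest) never increases. Olshevsky and Tsitsiklis [10] proved that for $n\ge 8$ no quadratic form can replace the span as a Lyapunov function, confirming a computation in [6].

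The usual remedy for a switched linear system is to let the quadratic form depend on the modes near the current time. We ask how much of the graph sequence such a form must see. We also ask how closely it can approximate the squared span, since this factor, the *distortion*, is lost when a Lyapunov estimate is converted into a bound on disagreement.

For large $n$, we find three regimes. The nonexistence result of [10] persists for windows of length up to a constant times $2^{n/3}$. Unlimited information about just one side of the present restores existence, but only with exponential distortion. Sufficiently long windows on both sides give distortion $O(n\log^3 n)$, while every quadratic form, Lyapunov or not, has distortion at least $n/4$.

Section II sets up the problem and reviews earlier work. The lower bounds are proved in Section III. Section IV gives the two-sided construction, and shows that it needs connectivity at every step.

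## II. The Algorithm and Graph-Dependent Lyapunov Functions

All graphs are undirected, have node set $\{1,\ldots,n\}$, and have a self-loop at each node. The *equal-neighbor matrix* of a graph has entries $a_{ij}=1/d_i$ if $j$ is a neighbor of $i$, and $a_{ij}=0$ otherwise. Here $d_i$ counts the neighbors of $i$, including $i$. Let $\mathcal A$ be the set of equal-neighbor matrices of connected graphs. We study
$$x(t+1)=A(t)x(t),\qquad A(t)\in\mathcal A,\quad t\in\mathbb Z,$$
and write $\Phi(s,t)=A(s-1)\cdots A(t)$, with $\Phi(t,t)=I$.

Let $\mathbf e$ be the vector of ones. The span $S(x)=\max_i x_i-\min_i x_i$ is a norm on $X=\mathbb R^n/\mathbb R\mathbf e$. Unless indicated otherwise, operator norms are induced by the span. Stochastic matrices, including rectangular ones, have norm at most one. If $E$ is a difference of two stochastic matrices, then $\|E\|\le\|E\|_\infty$. The sample variance $V(x)=\sum_i(x_i-\bar x)^2$ satisfies $S^2/2\le V\le nS^2/4$.

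In a connected graph, every nonempty proper set of nodes has a neighbor outside it. Hence each row of a product of $m$ matrices from $\mathcal A$ has at least $\min\{m+1,n\}$ entries of size at least $n^{-m}$. A product of $n-1$ such matrices therefore has norm at most $1-n^{2-n}$, which gives the standard estimate
$$\|\Phi(s,t)\|\le 2^{-\lfloor (s-t)/n^{n-1}\rfloor}.\tag{1}$$

**Definition 1.** Let $p,f\in\{0,1,\ldots,\infty\}$. A *rule with memory $p$ and preview $f$* is a function, the same for all $t$, that assigns a quadratic form $Q_t$ on $X$ to the window $A(t-p),\ldots,A(t+f-1)$. It is a *Lyapunov rule with distortion $\kappa$* if, for every sequence in $\mathcal A$ and all $t$ and $x$,
$$S(x)^2\le Q_t(x)\le\kappa S(x)^2,\qquad Q_{t+1}(A(t)x)\le Q_t(x).\tag{2}$$
Let $\kappa_n(p,f)$ be the infimum of the achievable distortions, with $\kappa_n(p,f)=\infty$ if there is no such rule.

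For finite $p$ and $f$ there are finitely many windows. In that case, $\kappa_n(p,f)=\infty$ means that no choice of positive definite forms on $X$ satisfies the last inequality in (2). The theorem of [10] gives $\kappa_n(0,0)=\infty$ for $n\ge8$.

We always have
$$\kappa_n(p,f)\ge n/4.\tag{3}$$
Indeed, a form $Q\ge S^2$ is at least one on each coordinate vector, so its average over $\{\pm1/2\}^n$ is at least $n/4$.

Forms with finite memory were introduced in [3], [8], where sufficiently long memory is shown to certify every exponentially stable switched linear system with finitely many modes. Memory and preview are combined in [5], which also develops the duality between them. For specially constructed pairs of matrices, several classes of Lyapunov functions require arbitrarily high complexity [1]. For consensus, [13] and [9] use the variance weighted by an absolute probability sequence, a form that depends on the entire future. The loss incurred by quadratic bounds on the powers of one matrix is studied in [15]. To our knowledge, these works do not give lower bounds on the window needed for $\mathcal A$, or a polynomial bound on the distortion for $\mathcal A$.

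## III. The Example

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for $n\ge 6$.*

*(a) If $n+\max\{p,f\}\le c\,2^{n/3}$, then $\kappa_n(p,f)=\infty$.*

*(b) If at least one of $p,f$ is finite, then*
$$\kappa_n(p,f)\ge\frac{c\,2^{n/3}}{n+\min\{p,f\}}.$$

*Both statements remain true if (2) is required only for sequences of trees.*

The proof builds three registers out of the agents. Each can hold a number for exponentially many steps, and can be made to copy another register. We surround each copy by long idle periods, so that a rule with a short window does not see it. The registers are rotating stars, which were used in [2] and [11] to exhibit slow convergence; the latter paper attributes the slow-convergence result to Cao, Spielman, and Morse.

Let $m=\lfloor n/3\rfloor$. Split the nodes into three groups, and label $m$ nodes of group $i$ as $(i,1),\ldots,(i,m)$. Any remaining nodes belong to group 1. Let $\sigma$ be a map of $\{1,2,3\}$ into itself that moves at most one element. A *$\sigma$-round* consists of $m$ steps. At step $j$:

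- the *hubs* are the nodes $(i,j)$ with $\sigma(i)=i$, and they are joined in a path, in increasing order of $i$;
- every other node of group $i$ is a leaf attached to the hub $(\sigma(i),j)$.

Apart from the self-loops, each of these graphs is a tree. Let $W_\sigma$ be the transition matrix of the round. When $\sigma$ is the identity, we call the round *idle* and denote its matrix by $U$.

Define $P_\sigma$ on $\mathbb R^3$ by $(P_\sigma z)_i=z_{\sigma(i)}$. If $\sigma$ moves $i$ to $j$, we refer to this map as the copy $z_i\leftarrow z_j$. For an integer $k\ge3$, let
$$T_\sigma=U^kW_\sigma U^k,\qquad \epsilon=m2^{2-m},\qquad\delta=(2k+5)\epsilon.$$

**Lemma 3.** *There are stochastic matrices $J\in\mathbb R^{n\times3}$ and $K\in\mathbb R^{3\times n}$ such that, for every $\sigma$,*
$$\|KJ-I\|\le\delta,\qquad \|T_\sigma-JP_\sigma K\|\le\delta.$$

**Proof:** Let $(Rx)_i=x_{(i,1)}$, and let $J_0z$ be the vector equal to $z_i$ throughout group $i$. Set $K=RU$ and $J=U^3J_0$.

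Call $x$ *prepared* if it has the form $J_0z$ with $\|z\|_\infty\le1$, or results from applying a round to a vector in $[-1,1]^n$. Run a $\sigma$-round from a prepared $x$. For $\sigma(i)=i$, let $c_{i,j}$ be the value of the hub $(i,j)$ at the start of step $j$.

The difference between two leaves of the same hub is halved in one step. The nodes $(i,j)$ and $(i,j+1)$ are leaves of a common hub in the last $m-j-1$ steps of the preceding round and in the first $j-1$ steps of the current one. At the start of step $j$ they therefore differ by at most $2^{3-m}$. This also holds if $x=J_0z$, when they are equal. It follows that $|c_{i,j+1}-c_{i,j}|\le2^{2-m}$, and so
$$|c_{i,j}-(Rx)_i|\le(m-1)2^{2-m}.\tag{4}$$
For any $i$, the node $(i,1)$ is a leaf in steps $2,\ldots,m$. Its final value is a convex combination of the numbers $c_{\sigma(i),j}$ and of one number in $[-1,1]$, the latter with weight $2^{1-m}$. Thus
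$$\|RW_\sigma x-P_\sigma Rx\|_\infty\le\epsilon.\tag{5}$$
In particular, $\|KJ_0-I\|_\infty\le\epsilon$ and $\|KJ-I\|_\infty\le4\epsilon$.

We next show that
$$\|U^3y\|_\infty\le\|Ky\|_\infty+3\epsilon\|y\|_\infty.\tag{6}$$
Suppose that $\|y\|_\infty=1$. By (4) and (5), all hub values in the second and third rounds have absolute value at most $b=\|Ky\|_\infty+2\epsilon$. Define the *excess* of a value $v$ to be $\max\{|v|-b,0\}$, a convex function of $v$.

Consider two consecutive steps in these rounds, starting with maximum excess $Z$. After either step, the leaves of that step have excess at most $Z/2$. If a hub of the second step has $a$ leaves, only one of them was a hub in the first step. The new excess of this hub is therefore at most
$$\frac{(a-1)Z/2+Z}{a+1}=\frac Z2.$$
After $2m$ steps the maximum excess is at most $2^{-m}\le\epsilon$, which proves (6).

Applying (6) to $y=x-J_0Kx$, with $\|x\|_\infty\le1$, gives $\|U^3-JK\|_\infty\le7\epsilon$. Finally, $2k-2$ applications of (5) give
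$$\|KU^{k-3}W_\sigma U^k-P_\sigma K\|_\infty\le(2k-2)\epsilon.$$
The last two estimates imply the bound on $T_\sigma$. ∎

The next lemma will be applied once to vectors and once to linear functionals.

**Lemma 4.** *Let $\mathcal F$ be a nonempty family of quadratic forms on a normed space, each satisfying $\|v\|^2\le q(v)\le\kappa\|v\|^2$. Let $y_0,y_1$ lie in the unit ball, with $\|y_0-y_1\|\ge1/2$, and let $y$ be their midpoint. For $i=0,1$, let $M_i$ be a linear map with $\|M_i\|\le1$ and $\|M_iy-y_i\|\le2\delta$. Suppose that for each $q\in\mathcal F$ and each $i$, some $q'\in\mathcal F$ satisfies $q\circ M_i\le q'$. Then $\kappa\ge1/(64\delta)$.*

**Proof:** Let $\mu=\sup_{q\in\mathcal F}q(y)$. Since $|q(u)-q(v)|\le\kappa\|u-v\|\,\|u+v\|$, every $q\in\mathcal F$ satisfies $q(y_i)\le\mu+4\kappa\delta$. By the parallelogram identity,
$$q(y)+\frac1{16}\le q(y)+q\Big(\frac{y_0-y_1}2\Big)=\frac{q(y_0)+q(y_1)}2\le\mu+4\kappa\delta.$$
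Taking the supremum over $q$ proves the claim. ∎

**Proof of Theorem 2:** Let $\ell=\max\{p,f\}$ in part (a), and $\ell=\min\{p,f\}$ in part (b). Choose $k=\max\{3,\lceil\ell/m\rceil\}$. Then $k$ rounds last at least $\ell$ steps, and
$$\delta\le(11m+2\ell)2^{2-m}\le24(n+\ell)2^{-n/3}.\tag{7}$$
A *block* is the sequence of $2k+1$ rounds that defines some $T_\sigma$.

(a) By (7), it suffices to rule out a Lyapunov rule when $\delta$ is below an absolute constant. Suppose that a rule exists, and place one block in an otherwise idle sequence. The windows at its two ends are identical and do not depend on $\sigma$. Hence every $T_\sigma$ is a contraction for one positive definite form $Q$ on $X$.

Von Neumann's inequality [14] states that $\|g(T)\|\le\max_{|z|=1}|g(z)|$ for every polynomial $g$ and every contraction $T$ on a Hilbert space. We take
$$g(z)=\frac{-1+6z+3z^2}{8},\qquad\text{for which}\quad |g(e^{i\theta})|^2=1-\frac3{16}(1-\cos\theta)^2.$$
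Let $P_1,P_2,P_3$ be the copies $z_1\leftarrow z_2$, $z_2\leftarrow z_3$, $z_3\leftarrow z_1$, and let $T_1,T_2,T_3$ be the matrices of the corresponding blocks. Then
$$G=g(T_3)g(T_2)g(T_1)$$
is a contraction for $Q$. We will show that it has an eigenvalue below $-1$.

In the coordinates $(z_2-z_1,z_3-z_1)$ on $\mathbb R^3/\mathbb R\mathbf e$,
$$P_1=\begin{pmatrix}0&0\\-1&1\end{pmatrix},\quad P_2=\begin{pmatrix}0&1\\0&1\end{pmatrix},\quad P_3=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$
For a projection $P$ we have $g(P)=(9P-I)/8$. Therefore
$$\hat G:=g(P_3)g(P_2)g(P_1)=\frac1{512}\begin{pmatrix}-640&576\\72&-64\end{pmatrix},\qquad\det(I+\hat G)=-\frac{193}{512}.$$

On the quotient spaces, let $K'=(KJ)^{-1}K$. Then $K'J=I$ and $\|K'-K\|=O(\delta)$. The maps $\Pi_i=JP_iK'$ are projections, and Lemma 3 gives $\|T_i-\Pi_i\|=O(\delta)$. So $G_0=g(\Pi_3)g(\Pi_2)g(\Pi_1)$ satisfies $\|G-G_0\|=O(\delta)$. All implied constants are absolute.

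The space $X$ is the direct sum of the range of $J$ and the kernel of $K'$. The map $G_0$ acts as $\hat G$ on the first and as $-I/512$ on the second. Thus $\det(I+G_0)<0$, and
$$(I+G_0)^{-1}=J(I+\hat G)^{-1}K'+\tfrac{512}{511}(I-JK')$$
has norm $O(1)$. For small $\delta$, every map on the segment from $I+G_0$ to $I+G$ is therefore invertible, so $\det(I+G)<0$. It follows that $G$ has a real eigenvalue below $-1$, a contradiction.

(b) By (7), it suffices to show that every Lyapunov rule has $\kappa\ge1/(64\delta)$. We may assume that $\delta\le1/2$. Lemma 3 gives
$$\|T_\sigma J-JP_\sigma\|\le2\delta,\qquad\|KT_\sigma-P_\sigma K\|\le2\delta.$$
It also shows that the last two coordinates of $KJ(0,0,1)^T$ differ by at least $1/2$.

Suppose first that $p=\ell$. Let $\mathcal F$ consist of the forms assigned when the past consists of idle rounds and the future is a concatenation of blocks. Given $q\in\mathcal F$, insert one more block at the front of its future. At the end of this block the memory is idle, so the rule assigns $q$. At its start the rule assigns some $q'\in\mathcal F$. Hence $q\circ T_\sigma\le q'$. Lemma 4 applies with
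$$y_0=J(0,1,0)^T,\qquad y_1=J(0,1,1)^T,$$
and with $M_0,M_1$ the blocks for $z_3\leftarrow z_1$ and $z_3\leftarrow z_2$.

Suppose next that $f=\ell$. Consider the forms assigned when the future consists of idle rounds and the past is a concatenation of blocks. Given such a form $q$, append a block to its past. The rule still assigns $q$ at the start of this block, because the preview is idle. At the end it assigns a form $q'$ of the same family, with $q'\circ T_\sigma\le q$.

Let $q^*(\xi)=\max_{q(x)\le1}\xi(x)^2$ be the dual form. Taking adjoints gives $q^*(\xi\circ T_\sigma)\le q'^*(\xi)$. Moreover, $\|\xi\|^2\le\kappa q^*(\xi)\le\kappa\|\xi\|^2$ in the norm dual to $S$. Lemma 4 now applies to the forms $\kappa q^*$, with
$$y_0(x)=(Kx)_2-(Kx)_1,\qquad y_1(x)=(Kx)_3-(Kx)_1,$$
and with $M_0,M_1$ the adjoints of the blocks for $z_3\leftarrow z_2$ and $z_2\leftarrow z_3$. ∎

## IV. Conditions for the Existence of a Rule with Small Distortion

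What can be achieved once the windows are long enough to escape Theorem 2? Existence alone follows from a standard construction. By (1), no product of $n^n$ matrices from $\mathcal A$ increases $V$. Therefore
$$Q_t(x)=2\sum_{0\le j<n^n}V(\Phi(t+j,t)x)$$
is a Lyapunov rule without memory, with distortion $n^{O(n)}$. Applying this construction to the adjoints and taking dual forms gives a rule without preview. Theorem 2(b) shows that exponential distortion is unavoidable for all rules of either kind. It can be avoided by using both sides.

**Theorem 5.** *There is an absolute constant $C$ such that, for all sufficiently large $n$ and all $p,f\ge n^{20n}$,*
$$n/4\le\kappa_n(p,f)\le Cn\log^3n.$$

The lower bound is (3). The upper bound comes from two estimates that offset each other. After $n^{O(m)}$ steps, only about $n/m$ directions survive. On the other hand, a system of dimension $r$ with bounded transition maps can be followed for $N$ steps with distortion $O(r\log N)$. Each doubling of $m$ thus costs $O(n\log n)$, and we will add the square roots of these $O(\log n)$ costs.

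Let $h$ be the least integer with $2^h>n$, and set
$$L_k=n^{5\cdot2^k},\qquad\eta=\sqrt n\,2^{-n^3}.$$

**Lemma 6.** *For $1\le k\le h$, every product of $L_k$ matrices from $\mathcal A$, viewed as a map on $X$, is within $\eta$ of a map of rank at most $n2^{-k}$.*

**Proof:** For $k=h$, use (1) and the zero map. Otherwise, let $m=2^k\le n$ and $q=\lfloor n/m\rfloor+1$. We bound the $q\times q$ minors of the product by noncollision probabilities, an idea due to Karlin and McGregor [7].

Start $q$ independent random walks at distinct nodes, using the factors of the product, from left to right, as transition matrices. Expand the minor whose rows are these nodes by the Cauchy–Binet formula, and bound each determinant in absolute value by the corresponding permanent. This bounds the minor by the probability that no two walks ever occupy the same node simultaneously.

From any position, a walk has at least $m$ possible locations after $m$ steps, each with probability at least $n^{-m}$. Since $qm>n$, two walks have a possible location in common. Each interval of $m$ steps thus produces a collision with conditional probability at least $n^{-2m}$. Since $\lfloor L_k/m\rfloor\ge n^{2m+4}$, every minor has absolute value at most $e^{-n^4}$.

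Let $s_1\ge s_2\ge\cdots$ be the singular values of the product. The matrix of $q\times q$ minors has order at most $2^n$ and spectral norm $s_1\cdots s_q$. Hence
$$s_q^q\le2^ne^{-n^4}\le2^{-n^4},$$
and $s_q\le2^{-n^3}$. Truncate the singular value decomposition to rank $q-1$, and compress to $\mathbf e^\perp$, which we identify with $X$. Passing from the Euclidean norm to the span loses a factor of at most $\sqrt n$. ∎

To combine different time scales, we use a factorization norm. A *kernel* $\Psi$ on a finite interval of integers is a family of linear maps $\Psi(s,t):X_t\to X_s$, $t\le s$, between finite-dimensional normed spaces. Let $\gamma(\Psi)$ be the infimum of $\max_s\|B_s\|\cdot\max_t\|C_t\|$ over all factorizations
$$\Psi(s,t)=B_sC_t\qquad(t\le s)$$
through a single Euclidean space. Taking direct sums shows that $\gamma$ is subadditive.

We call $\Psi$ a *transition kernel* if $\Psi(t,t)=I$ and $\Psi(s,u)\Psi(u,t)=\Psi(s,t)$. *Lyapunov forms with distortion $\kappa$* for such a kernel are quadratic forms satisfying
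$$\|x\|^2\le Q_t(x)\le\kappa\|x\|^2,\qquad Q_{t+1}(\Psi(t+1,t)x)\le Q_t(x).\tag{8}$$
The next lemma is a time-varying form of the familiar link between dilations and similarity to a contraction; compare [12].

**Lemma 7.** *For a transition kernel, Lyapunov forms with distortion $\kappa$ exist if $\gamma(\Psi)<\sqrt\kappa$, and only if $\gamma(\Psi)\le\sqrt\kappa$.*

**Proof:** Given a factorization with $\|B_s\|\le1$ and $\|C_t\|\le\sqrt\kappa$, let
$$Q_t(x)=\min\{|v|^2: B_sv=\Psi(s,t)x\text{ for all }s\ge t\}.$$
The minimizer is linear in $x$, so $Q_t$ is quadratic. The feasible point $C_tx$ gives the upper bound in (8), and the constraint for $s=t$ gives the lower bound. Deleting that constraint gives the last inequality in (8).

Conversely, equip each $X_t$ with the inner product of $Q_t$. Let
$$\Delta_u=\big(I-\Psi(u+1,u)^*\Psi(u+1,u)\big)^{1/2},$$
with $\Delta_u=I$ at the last time. Define $C_t:X_t\to\bigoplus_uX_u$ to have component $\Delta_u\Psi(u,t)$ for $u\ge t$, and zero otherwise. A telescoping sum gives $C_s^*C_t=\Psi(s,t)$ for $t\le s$. In particular, each $C_t$ is an isometry for these inner products. Taking $B_s=C_s^*$ and returning to the original norms proves the claim. ∎

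**Lemma 8.** *Let $\Psi$ be a transition kernel on $N$ times, with $\dim X_t\le r$ and $\|\Psi(s,t)\|\le\beta$ throughout. Then*
$$\gamma(\Psi)\le2\beta\sqrt{r(1+\ln N)}.$$

**Proof:** Number the times $1,\ldots,N$, choose bases, and suppose that (8) is infeasible for $\kappa=4\beta^2r(1+\ln N)$. The constraints are linear in the forms, and finitely many of them already confine the forms to a compact set. Some finite subsystem is therefore infeasible.

By Farkas' lemma, there are nonzero vectors $x_i\in X_{t_i}$ and $y_j\in X_{s_j}$, and nonnegative definite matrices $Z_t$ with $Z_0=Z_N=0$, such that
$$Z_t+\mathbf Y_t\mathbf Y_t^T=\Psi(t,t-1)Z_{t-1}\Psi(t,t-1)^T+\mathbf X_t\mathbf X_t^T\tag{9}$$
and
$$b:=\sum_j\|y_j\|^2>\kappa a,\qquad\text{where } a:=\sum_i\|x_i\|^2.\tag{10}$$
Here the columns of $\mathbf X_t$ and $\mathbf Y_t$ are the $x_i$ and $y_j$ belonging to time $t$, and we set $\Psi(1,0)=0$.

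Write $Z_t=F_tF_t^T$, where $F_t$ has $r$ columns. By (9) and polar decomposition, there is a matrix $O_t$, with spectral norm at most one and rank at most $r$, such that
$$[\,F_t,\ \mathbf Y_t\,]=[\,\Psi(t,t-1)F_{t-1},\ \mathbf X_t\,]\,O_t.\tag{11}$$
Consider the recursion $(w_t,v_t)=(w_{t-1},u_t)O_t$ on row vectors, with $w_0=0$. Let $H$ be the matrix that takes all the inputs $u_t$ to all the outputs $v_t$. Its rows are indexed by $i$ and its columns by $j$, and $H_{ij}=0$ unless $t_i\le s_j$. Iterating (11) gives
$$y_j=\sum_{i:\,t_i\le s_j}H_{ij}\Psi(s_j,t_i)x_i.\tag{12}$$

Summing $|w_t|^2+|v_t|^2\le|w_{t-1}|^2+|u_t|^2$ shows that $H$ has spectral norm at most one. Its submatrix with $t_i\le t\le s_j$ factors through $O_t$, and so has rank at most $r$. Consequently,
$$\sum_{i,j:\ t_i\le t\le s_j}H_{ij}^2\le r\qquad\text{for every }t.\tag{13}$$
These submatrices play the role of the Hankel operator in the peak-gain estimate of [4].

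By (10) and (12), both $a$ and $b$ are positive. Let $a_t$ and $b_t$ be the fractions of $a$ and $b$ contributed by time $t$. Put $\mu_t=(a_t+b_t)/2$ and $\mu[t,s]=\mu_t+\cdots+\mu_s$. Averaging (13) with weights $\mu_t$ gives $\sum H_{ij}^2\,\mu[t_i,s_j]\le r$. By (12) and the Cauchy–Schwarz inequality,
$$b^2\le\beta^2\Big(\sum_{i,j}|H_{ij}|\,\|x_i\|\,\|y_j\|\Big)^2\le\beta^2r\,ab\sum_{t\le s}\frac{a_tb_s}{\mu[t,s]},$$
where terms with zero numerator are omitted. The last sum is at most
$$4\sum_t\mu_t\sum_{s\ge t}\frac{\mu_s}{\mu[t,s]}\le4\sum_t\mu_t\Big(1+\ln\frac1{\mu_t}\Big)\le4(1+\ln N).$$
Thus $b\le\kappa a$, contradicting (10). Lemma 7 completes the proof. ∎

**Proof of Theorem 5:** Let $L=L_{h+1}=L_h^2\le n^{20n}$ and $\rho=2^{-1/L_h}$. Fix $A(0),\ldots,A(L-1)$, and consider the transition kernel
$$\Psi(s,t)=\rho^{-(s-t)}\Phi(s,t),\qquad0\le t\le s\le L.$$
With $j=\lfloor(s-t)/L_h\rfloor$, Lemma 6 gives $\|\Psi(s,t)\|\le2(2\eta)^j$. Hence $\|\Psi(s,t)\|\le2$ always, and $\|\Psi(s,t)\|\le4\eta$ when $s-t\ge L_h$. We will prove that
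$$\gamma(\Psi)=O(h\sqrt{n\log n}).\tag{14}$$

A *$k$-cell* is a level set of $t\mapsto\lfloor t/L_k\rfloor$. Let $\chi_k(s,t)=1$ if $s$ and $t$ lie in equal or adjacent $k$-cells, and $\chi_k(s,t)=0$ otherwise. We use two facts about an arbitrary kernel $\Theta$ of maps on $X$, defined on a subinterval of $[0,L]$.

(i) We have $\gamma(\chi_k\Theta)\le2\max_I\gamma(\Theta|_I)$, where $I$ ranges over unions of at most two consecutive $k$-cells. To see this, take a factorization on each pair of cells $u,u+1$, through mutually orthogonal spaces $\mathcal H_u$. Fix $d\in\{0,1\}$. Let $C_t$ map into $\mathcal H_u$ when $t$ is in cell $u$, and let $B_s$ read from $\mathcal H_u$ when $s$ is in cell $u+d$. This factors the part of $\Theta$ whose cell indices differ by $d$. Adding the two parts gives the bound. In particular, $\gamma((1-\chi_k)\Theta)\le3\gamma(\Theta)$.

(ii) If all values of $\Theta$ have norm $O(L\eta)$, then $\gamma(\Theta)=o(1)$. Indeed, a kernel with a single nonzero value $E$ factors through $(X,\sqrt V)$, and has $\gamma\le\sqrt n\|E\|$. Hence $\gamma(\Theta)=O(\sqrt n\,L^3\eta)$, which tends to zero.

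Since $\chi_k\le\chi_{k+1}$, we can write
$$\Psi=\chi_1\Psi+\sum_{k=1}^{h-1}\chi_{k+1}(1-\chi_k)\Psi+(1-\chi_h)\Psi.\tag{15}$$
The first term has $\gamma=O(\sqrt{n\log n})$, by (i) and Lemma 8. The last has $\gamma=o(1)$, by (ii).

For the $k$th middle term, fix a union $I$ of at most two consecutive $(k+1)$-cells. For each $k$-cell $u$ in $I$ other than the first and last, let $D_u=\Psi((u+1)L_k,uL_k)$. Lemma 6 provides a map $D'_u$ of rank at most $n2^{-k}$ with $\|D'_u-D_u\|\le2\eta$. Products of consecutive $D_u$ have norm at most two. By expanding, we see that replacing their factors by the $D'_u$ changes them by at most
$$2\big((1+4\eta)^L-1\big)=O(L\eta).$$
In particular, products of consecutive $D'_u$ have norm at most three.

Apply Lemma 8 to the transition kernel $D'_v\cdots D'_{u+1}$, taken from the range of $D'_u$ to the range of $D'_v$. Its factorization norm is
$$O\Big(\sqrt{n2^{-k}\log L_{k+1}}\Big)=O(\sqrt{n\log n}).$$
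If $\chi_k(s,t)=0$, let $u,\ldots,v$ be the cells strictly between those of $t$ and $s$. Up to an error of norm $O(L\eta)$, the map $\Psi(s,t)$ equals
$$\Psi(s,(v+1)L_k)\,\big[D'_v\cdots D'_{u+1}\big]\,D'_u\Psi(uL_k,t).$$
The index $v$ and the map to the left of the brackets depend only on $s$. The index $u$ and the map to the right depend only on $t$. Both maps have bounded norm, so we can absorb them into the factors, using zero factors when an index is out of range.

This produces a kernel on $I$ with $\gamma=O(\sqrt{n\log n})$ that agrees with $\Psi$, up to $O(L\eta)$, wherever $\chi_k=0$. Facts (i) and (ii) give $\gamma((1-\chi_k)\Psi|_I)=O(\sqrt{n\log n})$. Applying (i) at level $k+1$ gives the same bound for the $k$th middle term of (15). This proves (14).

By Lemma 7, each word of length $L$ in $\mathcal A$ has forms $q_0,\ldots,q_L$ with
$$S^2\le q_t\le\kappa S^2,\qquad q_{t+1}(A(t)x)\le\rho^2q_t(x),\qquad\kappa=O(n\log^3n).$$
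Fix one choice for each word. Given an infinite sequence, let $q^a_t$, $a\le t\le a+L$, be the forms chosen for the word $A(a),\ldots,A(a+L-1)$. Define
$$Q_t=\frac1L\sum_{a=t-L+1}^tq_t^a.$$
This rule has memory and preview at most $L$, and $S^2\le Q_t\le\kappa S^2$. Only one new word enters the average at time $t+1$, so
$$Q_{t+1}(A(t)x)\le\rho^2Q_t(x)+\frac\kappa LS(x)^2\le\Big(1-\frac3{4L_h}+\frac\kappa{L_h^2}\Big)Q_t(x).$$
The last factor is less than one for large $n$. ∎

Convergence of the algorithm only requires that the graphs be connected over bounded intervals of time [6]. Theorem 5 does not extend to that setting, even if the whole sequence is known.

**Proposition 9.** *Let $n\ge2$ and $\kappa<(n-1)^2/36$. There is a periodic sequence of undirected graphs, with a connected graph in each period, whose equal-neighbor matrices admit no forms satisfying (2).*

**Proof:** Suppose otherwise. Then every finite word of equal-neighbor matrices admits forms satisfying (2), since we can append the complete graph and repeat. By compactness, so does every finite word whose letters are limits of products of such matrices.

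Let $A_k$ be the matrix of the star with center $k+1$ and leaves $1,\ldots,k$, the other nodes being isolated. Define $E_1=I$ and $E_{k+1}=\lim_{j\to\infty}A_k^jE_k$. The limiting weights on a star are proportional to the degrees. Thus $E_k$ replaces $x_1,\ldots,x_k$ by a common value $c_k$, where
$$c_1=x_1,\qquad c_{k+1}=c_k+w_k(x_{k+1}-c_k),\qquad w_k=\frac{k+1}{3k+1}.$$
We have $E_kE_l=E_lE_k=E_l$ for $k\le l$, and $E_n=0$ on $X$.

Let $\omega_1$ be the word $E_1$. Let $\omega_k$ consist of $N$ copies of the segment formed by $\omega_{k-1}$ followed by $E_k$. Take forms $Q_t$ for $\omega_n$. Every letter of $\omega_k$ fixes the range of $E_k$ pointwise, so the restrictions of the $Q_t$ to this range are nonincreasing along any copy of $\omega_k$. Comparing traces, we find a segment on which they change by $O(1/N)$, for fixed $n$ and $\kappa$.

Choose such a segment in $\omega_n$, then one in its copy of $\omega_{n-1}$, and so on. Let $t$ be the start of the innermost segment. The product of the letters from $t$ to the end of the segment chosen at level $k$ is $E_k$. Therefore
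$$Q_t(E_kx)\le Q_t(x)+O(1/N)S(x)^2\qquad\text{for all }k.$$
Letting $N\to\infty$ along a subsequence gives a form $Q$, with $S^2\le Q\le\kappa S^2$, for which every $E_k$ is a contraction, and hence an orthogonal projection. Consequently, $Q(y)=Q(x)$ for every choice of signs in
$$y=\sum_{k=1}^{n-1}\pm(E_k-E_{k+1})x.$$

Choose $x\in\{0,1\}^n$ recursively so that $|x_{k+1}-c_k|\ge1/2$, and give the $k$th term the sign of $x_{k+1}-c_k$. Then $y_1=-\sum_kw_k|x_{k+1}-c_k|\le-(n-1)/6$ and $y_n\ge0$. Thus $\kappa\ge Q(x)=Q(y)\ge(n-1)^2/36$, a contradiction. ∎

Two gaps remain for the class $\mathcal A$. The shortest window that admits a Lyapunov rule lies between $\Omega(2^{n/3})$ and $n^n$, and we do not know how much of the factor $\log^3n$ in Theorem 5 is necessary.

## References

[1] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," arXiv:1504.03761, 2015.

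[2] C. Avin, M. Koucký, and Z. Lotker, "How to explore a fast-changing world," *Proceedings of ICALP*, 2008.

[3] P.-A. Bliman and G. Ferrari-Trecate, "Stability analysis of discrete-time switched systems through Lyapunov functions with nonminimal state," *Proceedings of the IFAC Conference on Analysis and Design of Hybrid Systems*, 2003.

[4] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, Vol. 9, 1987.

[5] M. Della Rossa and R. M. Jungers, "Multiple Lyapunov functions and memory: a symbolic dynamics approach to systems and control," arXiv:2307.13543, 2023.

[6] A. Jadbabaie, J. Lin, and A. S. Morse, "Coordination of groups of mobile autonomous agents using nearest neighbor rules," *IEEE Transactions on Automatic Control*, Vol. 48, 2003.

[7] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific Journal of Mathematics*, Vol. 9, 1959.

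[8] J.-W. Lee and G. E. Dullerud, "Uniform stabilization of discrete-time switched and Markovian jump linear systems," *Automatica*, Vol. 42, 2006.

[9] A. Nedić and J. Liu, "Lyapunov approach to consensus problems," arXiv:1407.7585, 2014.

[10] A. Olshevsky and J. N. Tsitsiklis, "On the nonexistence of quadratic Lyapunov functions for consensus algorithms," arXiv:0706.2876, 2007.

[11] A. Olshevsky and J. N. Tsitsiklis, "Degree fluctuations and the convergence time of consensus algorithms," arXiv:1104.0454, 2011.

[12] V. I. Paulsen, "Every completely polynomially bounded operator is similar to a contraction," *Journal of Functional Analysis*, Vol. 55, 1984.

[13] B. Touri and A. Nedić, "On existence of a quadratic comparison function for random weighted averaging dynamics and its implications," *Proceedings of the 50th IEEE Conference on Decision and Control*, 2011.

[14] J. von Neumann, "Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes," *Mathematische Nachrichten*, Vol. 4, 1951.

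[15] "Sharp similarity bounds for transient peaks of matrix powers and exponentials," arXiv:2612.44172.
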